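# A SHORT PROOF OF THE KERNEL IDENTIFICATION RATE FOR TWO-CHANNEL HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the rate $O(n^{-1/4})$ in probability, stated by Greblicki and Pawlak, for kernel identification of a stable two-channel Hammerstein system driven by i.i.d. input pairs. The proof rests on one observation: at each fixed lag, the kernel-weighted disturbances are exactly orthogonal. No covariance sum has to be evaluated. Two conditions that the original argument uses tacitly are made explicit. The characteristics must satisfy a pointwise Lipschitz condition at the origin as well as at the point of estimation, and the input must put enough mass near both points. Examples show that the theorem is false if either condition is omitted. For independent channel inputs, under the corresponding conditions, the same proof gives $O(n^{-1/3})$ for each characteristic.

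## 1. Introduction

This note concerns a discrete-time system made of two parallel branches whose outputs are added. In each branch a memoryless nonlinearity, $m_1$ or $m_2$, feeds a stable linear filter. Only the two inputs and the noisy total output are measured. Greblicki and Pawlak [4] estimated $m_1(u)+m_2(v)$ by kernel regression. Their main result, Theorem 2 of [4], asserts an error of order $n^{-1/4}$ in probability.

The difficulty is that the filters carry past inputs into the present output. The disturbance in the regression is therefore correlated in time and dependent on the kernel weights. In [4] the necessary variance bound is not written out, and the reader is referred to the calculations of [3]. That approach, developed at length in the monograph [5], evaluates and sums the covariances of the weighted outputs.

A second approach comes from time series regression; see Mielniczuk and Wu [8] and Kulik and Lorek [7, Section 5]. It subtracts from each summand its conditional mean given the past. This leaves a martingale and a remainder, which are estimated separately. In the present system the remainder is a partial sum of a linear process.

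We need neither calculation. We split the disturbance by lag and leave the weights uncentered. Every cross product at a fixed lag then has mean zero, so Pythagoras' theorem and the triangle inequality give the bound. The whole estimate is thus no more work than the remainder alone in the martingale approach, which is the case of constant weights. The bias is bounded sample by sample, without integration.

The ingredients are classical. Summing $L^2$ bounds lag by lag is familiar from Hannan [6] and Wu [9], and the orthogonality we use is that of martingale differences in reversed time. Normalizing by the expected denominator is standard in kernel regression [1, 2, 4]. Our contribution is only the way these are combined.

One point must be stated plainly: *Theorem 2 of [4] is false as printed.* Its estimate subtracts a kernel estimate at the origin, where no smoothness is assumed. Moreover, pointwise positivity of an arbitrary density does not give the variance bound used in its proof. We prove the theorem with these two omissions repaired and no other restriction. Remarks 1–3 show that the repairs are what the original proof uses, and that they cannot be dropped.

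## 2. Identification Algorithms

The input pairs $T_i=(U_i,V_i)$, $i\in\mathbb Z$, are i.i.d., and $U_i$ may depend on $V_i$. The output is

$$Y_i=\sum_{j\ge0}g_j\,[m_1(U_{i-j})+\eta_{i-j}]+\sum_{j\ge0}h_j\,[m_2(V_{i-j})+\xi_{i-j}]+\varepsilon_i ,\tag{1}$$

where $g_0=h_0=1$. Each of $\{\eta_i\},\{\xi_i\},\{\varepsilon_i\}$ is a stationary sequence of uncorrelated zero-mean variables with finite variance, independent of the input sequence. The $m_i$ are Borel functions, and we assume

$$\sum_{j}(|g_j|+|h_j|)<\infty,\qquad Em_1^2(U_0)+Em_2^2(V_0)<\infty .\tag{2}$$

The hypotheses of [4] imply (2). Asymptotically stable state matrices make $g_j$ and $h_j$ decay geometrically, and characteristics of at most linear growth preserve the square integrability of the inputs. As in [4], we normalize by

$$m_1(0)=m_2(0)=0.\tag{3}$$

For $x=(u,v)$, the regression of $Y_i$ on $T_i$ is

$$\psi(x)=m_1(u)+m_2(v)+\gamma,\qquad \gamma=Em_1(U_0)\sum_{j\ge1}g_j+Em_2(V_0)\sum_{j\ge1}h_j .$$

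Let $K$ be a bounded nonnegative Borel kernel vanishing outside $[-a,a]$, and let $r=r(n)>0$. The estimates of [4] are

$$\hat\psi(x)=\frac{\sum_{i=0}^{n-1}K_iY_i}{\sum_{i=0}^{n-1}K_i},\qquad K_i=K\Big(\frac{u-U_i}{r}\Big)K\Big(\frac{v-V_i}{r}\Big),\tag{4}$$

and

$$\hat m(u,v)=\hat\psi(u,v)-\hat\psi(0,0).$$

When $U_i$ and $V_i$ are independent, one also uses $\hat m_1(u)=\hat\mu(u)-\hat\mu(0)$, where $\hat\mu$ is (4) with $K_i=K((u-U_i)/r)$. The estimate $\hat m_2(v)$ is defined symmetrically.

If a denominator vanishes, we count the error as infinite, so our upper bounds hold under any convention for $0/0$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the maximum norm in the plane. The notation $X_n=O_P(c_n)$ means that $\limsup_nP\{|X_n|>Mc_n\}\to0$ as $M\to\infty$.

## 3. Contribution of the Linear Subsystems

Put $\alpha_i=m_1(U_i)-Em_1(U_0)$ and $\beta_i=m_2(V_i)-Em_2(V_0)$. Then (1) reads $Y_i=\psi(T_i)+Z_i$, where

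$$Z_i=\sum_{j\ge1}(g_j\alpha_{i-j}+h_j\beta_{i-j})+\sum_{j\ge0}(g_j\eta_{i-j}+h_j\xi_{i-j})+\varepsilon_i.\tag{5}$$

Each term of (5) is a constant times either a centered function of a *strictly earlier* input or a noise variable. The series converges absolutely in $L^2$, because by (2) the sum of the norms of its terms,

$$\sigma=\sum_{j\ge1}\big(|g_j|\,\|\alpha_0\|+|h_j|\,\|\beta_0\|\big)+\sum_{j\ge0}\big(|g_j|\,\|\eta_0\|+|h_j|\,\|\xi_0\|\big)+\|\varepsilon_0\|,$$

is finite. We use nothing else about the dynamics.

## 4. Convergence of the Identification Algorithm

We call a point $x$ *regular* if it satisfies the following two conditions.

**(L)** For some $L$, $\;|\psi(z)-\psi(x)|\le L|z-x|$ for all $z$ near $x$.

**(D)** $EK_0>0$ for large $n$, and $d:=EK_0^2/(EK_0)^2=O(r^{-2})$.

Condition (L) holds if $m_1$ and $m_2$ have finite derivatives at $u$ and $v$. Condition (D) is discussed in Remark 1.

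**Theorem 1.** *Let the system and the kernel be as in Section 2, and let $r(n)\asymp n^{-1/4}$. At every regular point $x$,*

$$\hat\psi(x)-\psi(x)=O_P(n^{-1/4}).\tag{6}$$

*If $(u,v)$ and $(0,0)$ are both regular, then*

$$\hat m(u,v)-[m_1(u)+m_2(v)]=O_P(n^{-1/4}).\tag{7}$$

The same proof yields the counterpart of Theorem 3 of [4].

**Theorem 2.** *Let the system and the kernel be as in Section 2, let $U_0$ and $V_0$ be independent, and let $r(n)\asymp n^{-1/3}$. At both $u$ and $0$, suppose that $m_1$ satisfies (L) and that the one-dimensional weights satisfy (D) with $O(r^{-1})$ in place of $O(r^{-2})$. Then*

$$\hat m_1(u)-m_1(u)=O_P(n^{-1/3}).$$

*The symmetric statement holds for $\hat m_2(v)$.*

**Remark 1.** Condition (D) requires no smoothness of the input density $f$. Let $\kappa=\sup K$ and suppose $\int K>0$. Since $d\le\kappa^2/EK_0$, it suffices that $\liminf r^{-2}EK_0>0$. This holds if $f$ is bounded away from zero near $x$. It also holds at every Lebesgue point of $f$ with $f(x)>0$, and so at every such continuity point, because

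$$\Big|r^{-2}EK_0-f(x)\Big(\int K\Big)^2\Big|\le\kappa^2r^{-2}\int_{|z-x|\le ar}|f(z)-f(x)|\,dz\to0 .$$

Thus, when $f>0$ everywhere as in [4], (D) holds at almost every point.

The proof in [4] uses (D) itself. Its last step needs the normalized denominator to have variance $O(1/(nr^2))$, and that variance equals $(d-1)/n$. Its first step, the reduction of (7) to (6), needs (6) at the origin.

**Proof of Theorem 1.** Fix a regular point $x$ and take $n$ large. Put

$$k_i=\frac{K_i}{EK_0},\qquad S=\frac1n\sum_{i=0}^{n-1}k_i,\qquad R=\frac1n\sum_{i=0}^{n-1}k_iZ_i .$$

The $k_i$ are bounded and i.i.d., with $Ek_i=1$ and $Ek_i^2=d$. If $k_i>0$, then $|T_i-x|\le ar$, so $|\psi(T_i)-\psi(x)|\le Lar$ by (L). Averaging $Y_i=\psi(T_i)+Z_i$ with the weights $k_i$ gives, whenever $S>0$,

$$|\hat\psi(x)-\psi(x)|\le Lar+|R|/S.\tag{8}$$

Take one term of (5) without its coefficient and call it $e_i$. We claim that

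$$E(k_ie_i\,k_le_l)=0\qquad\text{for } i<l.\tag{9}$$

If $e_i$ is $\alpha_{i-j}$ or $\beta_{i-j}$, where $j\ge1$, it is a centered function of $T_{i-j}$. The other three factors depend only on the later inputs $T_i$, $T_l$, $T_{l-j}$, so (9) holds. If $e_i$ is a noise variable, the expectation equals $E(k_ik_l)\,E(e_ie_l)=0$.

In both cases $e_i$ is independent of $k_i$, so Pythagoras' theorem gives $\|\sum_ik_ie_i\|=\sqrt{nd}\,\|e_0\|$. Adding over the terms of (5) by the triangle inequality, we obtain

$$\|R\|\le\sigma\sqrt{d/n}.\tag{10}$$

Also $ES=1$ and $\operatorname{var}S\le d/n$. By (8) and Chebyshev's inequality, for every $t>0$,

$$P\{|\hat\psi(x)-\psi(x)|>Lar+t\}\le P\{S<\tfrac12\}+P\{|R|>\tfrac t2\}\le\frac{4d}{n}\Big(1+\frac{\sigma^2}{t^2}\Big).\tag{11}$$

By (D), $d/n\le Cn^{-1/2}$ for some constant $C$. With $t=Mn^{-1/4}$, the right side of (11) is at most $4C(n^{-1/2}+\sigma^2/M^2)$. This proves (6). By (3), subtracting (6) at the origin from (6) at $(u,v)$ gives (7). □

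**Proof of Theorem 2.** Write $Y_i=\mu(U_i)+\beta_i+Z_i$, where $\mu(u)=m_1(u)+Em_2(V_0)+\gamma$. The weights now depend only on $\{U_i\}$, so $\{\beta_i\}$ is one more white noise independent of them. Hence (11) holds for $\hat\mu-\mu$, with $\sigma+\|\beta_0\|$ in place of $\sigma$. Here $d/n=O(n^{-2/3})$. Take $t=Mn^{-1/3}$ at $u$ and at $0$, and subtract. □

The next two remarks justify the repairs and are not needed for the proofs. In both, $K$ is the indicator of $[-1,1]$ and $r\asymp n^{-1/4}$. The *window* at $x$ is the square $\{z:|z-x|\le r\}$.

**Remark 2.** Condition (L) at the origin can be neither omitted nor replaced by a Hölder condition of smaller exponent. Take independent standard normal inputs, no noise, and $g_j=h_j=0$ for $j\ge1$. Let $m_2=0$ and $m_1(z)=|z|^\theta$, where $0<\theta<1$. All the printed hypotheses of [4] hold at $(1,1)$, and (6) gives $\hat\psi(1,1)=1+O_P(r)$.

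Count the inputs in the window at the origin, and count those among them with $|U_i|>r/2$. Both counts are binomial, their means tend to infinity, and the ratio of the second mean to the first tends to $1/2$. With probability tending to one, the second count is therefore at least a third of the first, and then $\hat\psi(0,0)\ge(r/2)^\theta/3$. Since $r^\theta/r\to\infty$, (7) fails.

**Remark 3.** Let the $\varepsilon_i$ be i.i.d. standard normal and independent of all other signals, and let $x\ne(0,0)$. Then, whatever the rest of the system, (D) at both $x$ and the origin is *necessary* for (7).

To see this, take either of the two windows. Let $p$ be its probability and $N$ the number of inputs in it, so that $d=1/p$ and $EN=np$. For large $n$ the windows are disjoint. Condition on all signals except $\{\varepsilon_i\}$. If both windows are occupied, $\hat m(x)$ is then normal with variance at least $1/N$, so its density is at most $\sqrt{N/(2\pi)}$. Consequently,

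$$P\{|\hat m(u,v)-m_1(u)-m_2(v)|\le Mr\}\le Mr\,E\sqrt N\le Mr\sqrt{np}=O\big(M\sqrt{p/r^2}\big).$$

If (D) fails, the right side tends to zero along a subsequence for every $M$, and (7) fails.

For example, let $m_1=m_2=0$, let $f(z)$ be proportional to $|z-x|e^{-|z|^2}$ for $z\ne x$, and set $f(x)=1$. This density is positive everywhere and all the printed hypotheses of [4] hold, yet $p\asymp r^3$ at $x$. Both windows are occupied with probability tending to one, so the failure does not depend on the convention for $0/0$.

## 5. Concluding Remarks

The dependence created by the linear subsystems is handled entirely by (9), and it enters the finite-sample bound (11) only through the constant $\sigma$. Neither (9) nor (10) depends on the number of channels. With $q$ channels and a product of $q$ kernels, assume (L) and $d=O(r^{-q})$ at the point of estimation and at the origin. The same proof, with $r\asymp n^{-1/(2+q)}$, then gives the rate $n^{-1/(2+q)}$ announced in [4].
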